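\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{statement}{Statement}

\newcommand{\conv}{\mathop{\rm conv}\nolimits}
\newcommand{\Vol}{\mathop{\rm Vol}\nolimits}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\EE}{{\mathsf E}}

\begin{document}

\title{Separability of Random Points in~a~Spherical Layer: a~Short Proof by~Radial Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sidorov and Zolotykh showed that a uniform random point of a $d$-dimensional spherical layer is linearly separable from $n$ other such points with probability greater than $1-n/2^d$, whatever the inner radius. We give a simpler proof. A random point of the layer is a random point of the ball pushed outwards along its ray, and such a push never destroys its Fisher separability from a given set. The proof needs no convex hull, no covering lemma and no estimate of any volume inside the layer. It gives the bound for Fisher separability, which is stronger than linear separability. The same coupling shows that the probability of Fisher separability is monotone in the inner radius, and this halves the error term.
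\end{abstract}

\section{Introduction}

Stochastic separation theorems \cite{GT} say that in high dimension each point of an exponentially large random sample can, with high probability, be cut off from the others by a hyperplane. They underlie non-iterative methods for correcting the errors of artificial intelligence systems \cite{GGGMT}.

For the uniform distribution in a spherical layer, Sidorov and Zolotykh \cite{SZ} found bounds that do not depend on the radius $r$ of the hole. This independence is the whole difficulty. A direct transfer of the classical estimate for the ball divides the error term by $1-r^d$, which is ruinous for thin layers. In \cite{SZ} the loss is recovered by a geometric construction that produces a second factor $1-r^d$ to cancel the first.

Here we compare the layer with the ball one ray at a time, so that neither factor appears. The only property of the layer that enters the estimate is that its points are stochastically farther from the origin than those of the ball. Section~\ref{sec-new} contains the complete proof and uses none of the results quoted in Section~\ref{sec-prev}.

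\section{Definitions}

We keep the notation of \cite{SZ}. Throughout, $d$ and $n$ are positive integers and $B_d$ is the closed Euclidean unit ball in $\RR^d$.

Let $M\subset\RR^d$ be finite. We call a point $Y$ {\em linearly separable} from $M$ when some vector $A$ satisfies $(A,X)<(A,Y)$ for every $X\in M$, and {\em Fisher separable} from $M$ when the choice $A=Y$ works. A finite set is linearly (Fisher) separable when each of its points is linearly (Fisher) separable from the rest.

For $0\le r<1$, let $Y,X_1,\ldots,X_n$ be independent uniform points of the layer $B_d\setminus rB_d$, and put $M_n=\{X_1,\ldots,X_n\}$. We write $P_1(d,r,n)$ for the probability that $Y$ is linearly separable from $M_n$, and $P(d,r,n)$ for the probability that $M_n$ is linearly separable. Their analogues for Fisher separability are $P_1^F(d,r,n)$ and $P^F(d,r,n)$. By definition, $P_1\ge P_1^F$ and $P\ge P^F$.

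We use the usual description of the uniform distribution in polar coordinates. A point $Y$ is uniform in $B_d\setminus rB_d$ exactly when its direction is uniform on the unit sphere and, independently, $\|Y\|^d$ is uniform in $(r^d,1)$. This follows from rotation invariance and $\Vol(tB_d)=t^d\Vol(B_d)$.

\section{Previous works}\label{sec-prev}

Elekes \cite{E} covered the convex hull of points $X_1,\ldots,X_n\in B_d$ by the balls $S_i$ having the segments $[0,X_i]$ as diameters, and deduced that its volume is at most $n2^{-d}\Vol(B_d)$. The linear separability of random points in the ball was studied by B\'ar\'any and F\"uredi \cite{BF}. The following later results are the closest to ours.

\begin{itemize}
\item Sidorov \cite{S} applied the inequality of Elekes to the layer and obtained
\begin{equation}\label{old-S}
P(d,r,n)\ge 1-\frac{n(n-1)}{2^d(1-r^d)}.
\end{equation}

\item Gorban, Golubkov, Grechuk, Mirkes and Tyukin \cite[Section~2]{GGGMT} used the fact that $S_i$ is the set of points that are not Fisher separable from $X_i$. For $r=0$ they found that an ordered pair of random points is inseparable with probability $2^{-d-1}$. For the layer, their argument for bounded densities gives
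\begin{equation}\label{old-G}
P_1^F(d,r,n)\ge 1-\frac{n}{2^d(1-r^d)}.
\end{equation}

\item Sidorov and Zolotykh \cite[Theorems~1 and~2]{SZ} (see also the journal version \cite{SZ2}) removed the factor $1-r^d$ for linear separability:
\begin{align}
P_1(d,r,n)&>1-\frac{n}{2^d},\label{SZ1}\\
P(d,r,n)&>1-\frac{n(n-1)}{2^d}.\label{SZ2}
\end{align}
In (\ref{SZ2}) one must assume $n\ge2$, since both sides equal $1$ for $n=1$.

\item Grechuk, Gorban and Tyukin \cite{GGT} treated Fisher separability in the layer within their analysis of spherically invariant distributions. They gave a necessary and sufficient condition for the expected number of inseparable pairs to be below a prescribed level.
\end{itemize}

Our aim is a simpler proof of (\ref{SZ1}) and (\ref{SZ2}).

\section{New results}\label{sec-new}

The first theorem contains (\ref{SZ1}). The ball at the end of its proof is that of \cite{E,GGGMT}, and generating two ordered random variables from one uniform variable is a textbook coupling \cite{L}. What we add is the use of this coupling to dispose of the hole.

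\begin{theorem}\label{th-1}
For $0\le r<1$ and $d,n\ge1$,
$$
P_1(d,r,n)\ge P_1^F(d,r,n)>1-\frac{n}{2^d}.
$$
\end{theorem}

\begin{proof}
Take a uniform unit vector $e$ and a uniform number $U\in(0,1)$, independent of each other and of $M_n$. The points
$$
Z=U^{1/d}e,\qquad Y=\bigl(U+r^d(1-U)\bigr)^{1/d}e
$$
are uniform in the ball and in the layer, respectively, and $Y=\lambda Z$ with $\lambda\ge1$. Hence, for each $X=X_i$,
\begin{align*}
(Y,Y)\le(X,Y)\ &\Longrightarrow\ (Z,Z)\le (X,Z)\\
&\Longleftrightarrow\ \|Z-X/2\|\le\|X\|/2.
\end{align*}
Given $X$, the point $Z$ falls into this ball of radius $\|X\|/2$ with probability at most $(\|X\|/2)^d$. Since $\|X\|<1$ almost surely,
\begin{equation}\label{pair}
\PP\bigl((Y,Y)\le(X,Y)\bigr)\le\frac{\EE\|X\|^d}{2^d}<\frac1{2^d}.
\end{equation}
It remains to sum over $i=1,\ldots,n$.
\end{proof}

The same estimate for a pair of points gives (\ref{SZ2}).

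\begin{theorem}\label{th-2}
For $0\le r<1$, $d\ge1$ and $n\ge2$,
$$
P(d,r,n)\ge P^F(d,r,n)>1-\frac{n(n-1)}{2^d}.
$$
\end{theorem}

\begin{proof}
Sum (\ref{pair}) over the $n(n-1)$ ordered pairs of distinct points of $M_n$.
\end{proof}

As a consequence, the sample sizes found in \cite{SZ} for linear separability already guarantee Fisher separability.

\begin{corollary}
Let $0\le r<1$ and $0<\vartheta<1$. If $n<\vartheta2^d$, then $P_1^F(d,r,n)>1-\vartheta$. If $n<\sqrt{\vartheta2^d}$, then $P^F(d,r,n)>1-\vartheta$.
\end{corollary}

\begin{proof}
The error terms in Theorems~\ref{th-1} and~\ref{th-2} are then less than $\vartheta$. In the remaining case, $P^F(d,r,1)=1$.
\end{proof}

\section{Comparison of the results}

Let us first compare the proofs. The argument for (\ref{SZ1}) in \cite{SZ} is itself short, and consists of four steps.
\begin{enumerate}
\item[1.] The hyperplane separation theorem turns inseparability into the event $Y\in\conv(M_n)$.
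\item[2.] The covering lemma of Elekes, used there without proof, gives $\conv(M_n)\subseteq\bigcup_i S_i$.
\item[3.] Inside each $S_i$ a second ball $T_i$ of diameter $r$ is placed, which must also lie in the hole.
\item[4.] The volumes of $S_i\setminus T_i$ and of the layer are estimated, and the factors $1-r^d$ cancel.
\end{enumerate}
Steps 1 and 2 are unnecessary once the separating functional is fixed in advance, as in \cite{GGGMT}. The argument of \cite{GGGMT}, however, reaches only (\ref{old-G}). Steps 3 and 4 are what distinguishes (\ref{SZ1}), (\ref{SZ2}) from (\ref{old-S}), (\ref{old-G}), and in our proof they are replaced by the inequality $\lambda\ge1$. Our proof also yields the strict inequalities, whereas the computations in \cite{SZ} end with non-strict ones.

Let us now compare different layers. This is not needed for Theorems~\ref{th-1} and~\ref{th-2}. Above we moved one point of a pair. Moving all points together shows that the ball is the worst case for Fisher separability.

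\begin{statement}\label{st-mono}
For fixed $d$ and $n$, both $P_1^F(d,r,n)$ and $P^F(d,r,n)$ are nondecreasing functions of $r\in[0,1)$.
\end{statement}

\begin{proof}
Write $X_0=Y$. Take independent copies $(U_i,e_i)$ of $(U,e)$, $0\le i\le n$, and realize the samples for all $r$ at once by
$$
X_i=\bigl(U_i+r^d(1-U_i)\bigr)^{1/d}e_i.
$$
The number $c=r^d/(1-r^d)$ increases with $r$, and $\|X_i\|^d=(1-r^d)(U_i+c)$. So the inequality $(X_i,X_i)\le(X_i,X_j)$ is equivalent to
$$
\left(\frac{U_i+c}{U_j+c}\right)^{1/d}\le(e_i,e_j).
$$
If this holds for some $c$, then $U_i\le U_j$, because $(e_i,e_j)\le1$. In that case the left side is nondecreasing in $c$. Thus an ordered pair that is inseparable for some $r$ is inseparable for every smaller $r$, which proves both claims.
\end{proof}

In particular, the constant known for the ball \cite{GGGMT} is valid for every layer.

\begin{corollary}
For $0\le r<1$ and $d,n\ge1$,
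\begin{align*}
P_1^F(d,r,n)&\ge1-\frac{n}{2^{d+1}},\\
P^F(d,r,n)&\ge1-\frac{n(n-1)}{2^{d+1}}.
\end{align*}
\end{corollary}

\begin{proof}
By Statement~\ref{st-mono} we may take $r=0$. Then $\EE\|X\|^d=\EE U=1/2$ in (\ref{pair}), and we sum over the pairs as before.
\end{proof}

It is remarked in \cite{SZ} that $P(d,r,n)$ appears to grow with $r$ when $n$ is large. Statement~\ref{st-mono} proves the analogue for Fisher separability, for every $n$. It does not decide the question for linear separability.

\section{Conclusion}

The bounds of Sidorov and Zolotykh follow, for all inner radii and in every dimension, from an outward coupling, the completion of a square and the union bound. They hold for the explicit Fisher discriminant, even with half the error term. They do not involve the inner radius because enlarging the hole can only help Fisher separation.

\end{document}
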